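\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ty}{\tilde y}
\newcommand{\tz}{\tilde z}
\newcommand{\tI}{\tilde I}

\begin{document}

\title{EXACT MOMENT EXPONENTS AND THE CRITICAL DISCOUNT RATE FOR A LINEAR
STOCHASTIC DELAY EQUATION WITH POSITIVE FEEDBACK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsf{Keywords: Infinite horizon; Stochastic delay equation; Moment
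Lyapunov exponent; Optimal consumption; Commuting transfer operators; Bethe
ansatz.\newline\newline
2020 Mathematics Subject Classification:\newline
Primary 34K50; 37H15; 93E20\newline
Secondary 60F10; 82B23; 93E15}

\begin{abstract}
We determine the exponential growth rate $g(\gamma)$ of $E[X(t)^\gamma]$, for
every real $\gamma$, for the positive solutions of the scalar equation
$dX(t)=(\mu X(t)+\alpha X(t-\delta))dt+\sigma X(t)dB(t)$ with $\alpha>0$ and
$\sigma\ne0$. The problem reduces to one explicit quadratic integral equation
for a probability density on the half line. This equation has exactly one
family of solutions that is analytic in $\gamma$ and obeys a tail bound, and it
yields a formula for $g$ in terms of a Mittag-Leffler sum of explicit
integrals. At positive integers, $g$ is also given by a finite system of Bethe
equations. As an application, infinite horizon consumption from this equation
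with power utility of order $\gamma\in(0,1)$ has finite value if and only if
the discount rate exceeds $g(\gamma)$.
\end{abstract}

\section{Introduction}

An infinite horizon control problem raises two preliminary questions: whether
its value is finite, and whether the discounted boundary terms vanish at
infinity. For power utility, both depend on the growth of a fractional moment
of the state.

We study the stochastic differential delay equation
\begin{equation}\label{state}
\begin{cases}
dX(t)=\big(\mu X(t)+\alpha X(t-\delta)-u(t)X(t)\big)dt+\sigma X(t)dB(t);
& t\ge0,\\
X(t)=X_0(t); & t\in[-\delta,0],
\end{cases}
\end{equation}
with $\alpha>0$, together with the functional
\begin{equation}\label{J}
J(u)=E\left[\int_0^\infty e^{-\rho t}\frac1\gamma\big(u(t)X(t)\big)^\gamma
dt\right],
\end{equation}
where $u$ is the relative consumption rate. Our main object is the moment
Lyapunov exponent of the uncontrolled equation,
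\begin{equation}\label{g}
g(\gamma)=\lim_{t\to\infty}\frac1t\log E[X(t)^\gamma]
\qquad(u=0,\ \gamma\in\R).
\end{equation}
Without delay, $g$ is a quadratic polynomial. With delay, it is the principal
eigenvalue of an operator on a space of paths.

Problem \eqref{state}--\eqref{J} is the consumption example of Agram, Haadem,
{\O}ksendal and Proske \cite[Example 3.5]{AHOP}, with proportional noise and
without the moving average. Their analysis imposes a relation between the
coefficients, of the kind that makes a delay problem finite dimensional (see
\cite{LR}). In the present case that relation forces $\alpha=0$.

For moment exponents of equations without delay see \cite{Arnold}. For linear
delay equations, Mohammed and Scheutzow \cite{MS} estimated the top almost sure
exponent, and \cite{BS} is a recent study of its dependence on the parameters.
The mean square behaviour was characterised by Appleby, Mao and Riedle
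\cite{AMR}. To our knowledge, no exact description of \eqref{g} has been given
at any order other than $0$, $1$ and $2$.

We obtain one at every real order. Normalise $\sigma=1$, and let $\ell$ be the
lognormal density of $\alpha\exp(-(\mu-\frac12)\delta-B(\delta))$. We prove
that
\begin{equation}\label{G}
g(\gamma)=-\frac1\delta\log\int_0^\infty
\Big(\frac\eta\alpha\Big)^\gamma\pi_\gamma(\eta)\,d\eta,
\end{equation}
where the probability density $\pi_\gamma$ satisfies, for some constant
$c_\gamma$,
\begin{multline}\label{E}
\pi_\gamma(\eta)=c_\gamma\Big(\frac\alpha\eta\Big)^\gamma e^{-\eta}\ell(\eta)\\
+\frac\gamma\eta\int_\eta^\infty\!\!\int_0^\eta(x-x')\,
{}_1F_1\Big(1-\gamma;2;\frac{(x-\eta)(\eta-x')}{\eta}\Big)
\pi_\gamma(x)\pi_\gamma(x')\,dx'dx .
\end{multline}
Here ${}_1F_1$ is Kummer's function. The family $(\pi_\gamma)$ is the only
solution that is analytic in $\gamma$ and obeys a tail bound, and an explicit
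recursion computes it. We do not claim uniqueness for \eqref{E} at a single
fixed $\gamma$. These results give the moment stability criterion at every
order, the large deviation rate and limiting variance of $\log X(t)$, and the
critical discount rate for \eqref{J} when $0<\gamma<1$. They concern
\eqref{state} as it stands: negative feedback, moving averages and jumps are
not covered.

The method draws on integrable models. The method of steps turns \eqref{state}
into an O'Connell--Yor polymer \cite{OY} wound on a helix. The closest earlier
work is that of Brunet and Derrida \cite{BD} on the continuum polymer on a
cylinder. They derived a quadratic integral equation from the Bethe ansatz at
integer orders and continued it formally to other orders. Our derivation works
directly at real orders. It uses a version of the periodic Pitman transform of
\cite{CGS} to build commuting operators of Baxter type, as in \cite{PG,KSS}.
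Identity \eqref{product} plays the part of the bilinear relation between such
operators that is used in \cite{LP}. The change of variables in Lemma
\ref{girsanov} goes back to Donati-Martin, Matsumoto and Yor \cite{DMY}. At
integer orders we adapt the ansatz of \cite{LL,Kardar} and the convexity
argument of \cite{YY}. We prove all the identities that we need.

Section 2 fixes the setting. Section 3 gives a first exact solution for real
orders, a second one for integer orders, and an example. Section 4 treats the
consumption problem. The last section proves uniqueness for \eqref{E} and the
explicit formula for $g$.

\section{Formulation of the problem}

Let $B$ be a real Brownian motion on a filtered probability space
$(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions.
Throughout the paper
\[
\mu\in\R,\qquad\alpha>0,\qquad\delta>0,\qquad\sigma\neq0,
\]
and $X_0$ is deterministic, continuous and nonnegative, with $X_0(0)>0$.

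The controller observes a subfiltration $\mathcal E_t\subset\mathcal F_t$. The
class $\mathcal A_{\mathcal E}$ of admissible controls consists of the
nonnegative $\mathcal E_t$-progressively measurable processes with locally
integrable paths. By the method of steps, each $u\in\mathcal A_{\mathcal E}$
gives a unique solution $X^u$ of \eqref{state}, and $X^u(t)>0$ for $t\ge0$. We
write $X$ for the solution with $u=0$. The value is
\[
\Phi(X_0)=\sup_{u\in\mathcal A_{\mathcal E}}J(u).
\]

The time change $t\mapsto t/\sigma^2$ shows that
\[
g(\gamma;\mu,\alpha,\delta,\sigma)
=\sigma^2g(\gamma;\mu/\sigma^2,\alpha/\sigma^2,\sigma^2\delta,1),
\]
and it replaces $\rho$ by $\rho/\sigma^2$. \emph{From now on we take
$\sigma=1$.} Put
\[
y(r)=e^{(\mu-1/2)r+B(r)}\quad(0\le r\le\delta),\qquad
\xi(y)=\frac{\alpha}{y(\delta)},\qquad
y^*=\max_{0\le r\le\delta}e^{|\log y(r)|}.
\]
All moments of $y^*$ are finite. With $D(\eta)=\log(\alpha/\eta)$, the density
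of $\xi(y)$ is
\[
\ell(\eta)=\frac{1}{\eta\sqrt{2\pi\delta}}
\exp\Big(-\frac{(D(\eta)-(\mu-\frac12)\delta)^2}{2\delta}\Big),\qquad\eta>0.
\]

\begin{definition}
A family $(\pi_\gamma)_{\gamma\in\R}$ of continuous probability densities on
$(0,\infty)$ is \emph{regular} if every real number has a complex neighbourhood
to which all the functions $\gamma\mapsto\pi_\gamma(\eta)$, $\eta>0$, extend
holomorphically, and on which, for some constant $C$,
\begin{equation}\label{tail}
|\pi_\gamma(\eta)|\le C(\eta+\eta^{-1})^Ce^{-\eta}\ell(\eta).
\end{equation}
\end{definition}

Let $(a)_i=a(a+1)\cdots(a+i-1)$, so that
${}_1F_1(a;2;v)=\sum_{i\ge0}(a)_iv^i/(i!(i+1)!)$. Define
\[
\cN_\gamma(p_1,p_2)(\eta)=\frac1\eta\int_\eta^\infty\!\!\int_0^\eta(x-x')\,
{}_1F_1\Big(1-\gamma;2;\frac{(x-\eta)(\eta-x')}\eta\Big)p_1(x)p_2(x')\,dx'dx.
\]
Then \eqref{E} reads
$\pi_\gamma=c_\gamma e^{\gamma D-\eta}\ell
+\gamma\cN_\gamma(\pi_\gamma,\pi_\gamma)$.

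If $N\ge\max(2,|1-\gamma|)$ is an integer and $v\ge0$, then
\[
|{}_1F_1(1-\gamma;2;v)|\le{}_1F_1(N;2;v)\le C_N(1+v)^Ne^v .
\]
The argument $v$ that occurs in $\cN_\gamma$ is at most $x$, and $\ell$ has
moments of all real orders. Hence, for a regular family,
$\cN_\gamma(\pi_\gamma,\pi_\gamma)(\eta)$ converges absolutely, is continuous
in $\eta$, and is holomorphic in $\gamma$ near the real axis.

\section{Exact moment exponents}

We embed the transition operator over one delay interval in a family of
operators that commute with it. Their principal eigenvalues turn out to satisfy
a closed equation.

\subsection{Transfer operators and their common eigenfunction}

For functions on $[0,\delta]$ we use the norm
$\|f\|=|f(\delta)|+\alpha\int_0^\delta|f(r)|dr$, which is the $L^1$ norm of a
measure with an atom at $\delta$. Let $\cC$ be the cone of nonnegative $f$ with
$\|f\|<\infty$ and $f(\delta)>0$. Let $\ee\in\cC$ be the indicator of
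$\{\delta\}$. For $s\ge0$ define
\begin{equation}\label{T}
(T_s(y)f)(r)=y(r)\Big(f(\delta)+\alpha\int_0^r\frac fy
+s\alpha\int_r^\delta\frac fy\Big),\qquad
\langle f,y\rangle=f(\delta)+\alpha\int_0^\delta\frac fy .
\end{equation}
Then $T_s(y)\ee=y$ and $T_1(y)f=\langle f,y\rangle y$. Moreover
$(T_s(y)f)(\delta)=y(\delta)\langle f,y\rangle$, and for $f\in\cC$,
\begin{equation}\label{bounds}
\frac{\|f\|}{y^*}\le\langle f,y\rangle\le y^*\|f\|,\qquad
\frac{\|f\|}{(y^*)^2}\le\|T_s(y)f\|\le(1+s)(1+\alpha\delta)(y^*)^2\|f\| .
\end{equation}

Write $f_t(r)=X(t-\delta+r)$ for the segment of $X$. Variation of constants
gives
\begin{equation}\label{step}
f_{t+\delta}=T_0(y_t)f_t,\qquad y_t(r)=e^{(\mu-1/2)r+B(t+r)-B(t)} .
\end{equation}
Here $y_t$ is a copy of $y$ independent of $\mathcal F_t$.

For real $\gamma$, let $\cH_\gamma$ be the space of continuous functions
$\psi:\cC\to\R$ that are homogeneous of degree $\gamma$ and bounded on
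$\{\|f\|=1\}$. By \eqref{bounds} and dominated convergence, the operators
\[
Q_s\psi(f)=E\big[e^{-s\xi(y)}\psi(T_s(y)f)\big],\qquad s\ge0,
\]
map $\cH_\gamma$ into itself. By \eqref{step}, $Q_0$ is the transition operator
over time $\delta$.

Let $z$ be an independent copy of $y$. For $q>0$ put
\begin{equation}\label{transform}
I(r)=\int_0^r\frac yz,\quad R=1+qI,\quad \ty=\frac yR,\quad \tz=zR,\quad
\tI(r)=\int_0^r\frac{\ty}{\tz}.
\end{equation}
Then $\tI=I/R$, so that
\begin{equation}\label{relations}
R=\frac1{1-q\tI},\qquad \xi(\ty)=R(\delta)\xi(y),\qquad
\xi(\tz)=\frac{\xi(z)}{R(\delta)} .
\end{equation}
For fixed $q$, the map $(y,z)\mapsto(\ty,\tz)$ is therefore a bijection from
the pairs of positive continuous paths starting at $1$ onto those with
$q\tI(\delta)<1$.

\begin{lemma}\label{girsanov}
For fixed $q>0$, the law of $(\ty,\tz)$ has the density
\begin{equation}\label{density}
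\mathbf 1_{\{q\tI(\delta)<1\}}\,R(\delta)\,
\exp\Big(q-q\,\frac{\xi(\tz)}{\xi(y)}\Big)
\end{equation}
with respect to the law of two independent copies of $y$. Here $R(\delta)$ and
$\xi(y)$ are read as functions of $(q,\ty,\tz)$ through \eqref{relations}.
\end{lemma}

\begin{proof}
The process $b=\log(y/z)$ is a driftless Brownian motion with variance $2$ per
unit time. It is independent of $yz=\ty\tz$. The process
$\tilde b=\log(\ty/\tz)$ satisfies
\[
d\tilde b=db-2k\,dr,\qquad
k(r)=\frac{qe^{\tilde b(r)}}{1-q\int_0^re^{\tilde b}} .
\]
Stop when $|\tilde b|$ reaches $n$ or $q\tI$ reaches $1-1/n$, apply Girsanov's
theorem, and let $n\to\infty$. Since $q\tI(\delta)<1$ almost surely, the law of
$\tilde b$ has the density
\[
\mathbf 1_{\{q\tI(\delta)<1\}}
\exp\Big(-\int_0^\delta k\,d\tilde b-\int_0^\delta k^2dr\Big)
\]
with respect to that of $b$. It\^o's formula gives
$dk=k\,d\tilde b+(k+k^2)dr$, so the exponent equals
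$q-k(\delta)+\int_0^\delta k\,dr$. Finally
$\int_0^\delta k\,dr=\log R(\delta)$ and $k(\delta)=q\xi(\tz)/\xi(y)$.
\end{proof}

\begin{lemma}\label{commute}
For all $s\ge0$ and $\gamma\in\R$, we have $Q_sQ_0=Q_0Q_s$ on $\cH_\gamma$.
\end{lemma}

\begin{proof}
Let $s>0$, and use \eqref{transform} with the random value $q=s\xi(y)$. We
prove that
\begin{align}
T_0(z)T_s(y)&=T_s(\tz)T_0(\ty),\label{pathwise}\\
E\big[e^{-s\xi(y)}H(\ty,\tz)\big]&=E\big[e^{-s\xi(z)}H(y,z)\big]
\quad\text{for all measurable }H\ge0.\label{burke}
\end{align}
The lemma follows by applying \eqref{burke} to the positive and negative parts
of $H(y,z)=\psi(T_s(z)T_0(y)f)$.

By continuity it suffices to prove \eqref{pathwise} for $s\ne1$. In that case
$T_s(y)f=yF$ if and only if $F$ is absolutely continuous and
\begin{equation}\label{bvp}
F'=(1-s)\alpha f/y,\qquad F(0)-sF(\delta)=(1-s)f(\delta).
\end{equation}
Take this $F$ and write $T_0(z)(yF)=\tz G$. Then $(RG)'=\alpha FI'$ and
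$G(0)=y(\delta)F(\delta)$. Put $K=R(F-qG/\alpha)$. We find
\[
K'=RF'=(1-s)\alpha f/\ty,\qquad K(0)=F(0)-sF(\delta)=(1-s)f(\delta).
\]
Hence $\ty K=(1-s)\tilde f$, where $\tilde f=T_0(\ty)f$. Furthermore,
\[
G'=\frac{\alpha I'K}{R^2}=(1-s)\alpha\tilde f/\tz,\qquad
G(0)-sG(\delta)=\ty(\delta)K(\delta)=(1-s)\tilde f(\delta).
\]
By the characterisation \eqref{bvp}, $\tz G=T_s(\tz)\tilde f$. This is
\eqref{pathwise}.

For \eqref{burke} we may assume that $H$ is bounded and continuous. Multiply
the left side by a test function $\chi(s)\ge0$ and integrate over $s>0$.
Substitute $ds=dq/\xi(y)$ at fixed $(y,z)$, and apply Lemma \ref{girsanov} for
each $q$. The result is
\[
E\int_0^{1/\tI(\delta)}\chi(s)\,H(\ty,\tz)\,e^{-s\xi(\tz)}\,
\frac{R(\delta)}{\xi(y)}\,dq,\qquad
s=\frac{q}{\xi(\ty)(1-q\tI(\delta))},
\]
where $\ty$ and $\tz$ are now independent copies of $y$. At fixed $(\ty,\tz)$,
the variable $s$ increases from $0$ to $\infty$, and
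$ds/dq=R(\delta)^2/\xi(\ty)=R(\delta)/\xi(y)$. So \eqref{burke} holds for
almost every $s$. Both sides are continuous in $s$.
\end{proof}

\begin{lemma}\label{eigen}
For every real $\gamma$ there is $\varphi=\varphi_\gamma\in\cH_\gamma$, with
$\varphi(\ee)=1$, such that the following hold.

(i) $C_\gamma^{-1}\|f\|^\gamma\le\varphi(f)\le C_\gamma\|f\|^\gamma$, where
$C_\gamma\to1$ as $\gamma\to0$.

(ii) For all $s\ge0$,
\begin{equation}\label{m}
Q_s\varphi=m(s)\varphi,\qquad m(s)=E\big[e^{-s\xi(y)}\varphi(y)\big].
\end{equation}

(iii) Every real number has a complex neighbourhood to which all the functions
$\gamma\mapsto\varphi_\gamma(f)$ extend holomorphically, with
$|\varphi_\gamma(f)|\le C\|f\|^{\operatorname{Re}\gamma}$.
\end{lemma}

\begin{proof}
On $L^2$ of the law of $y$, consider the integral operator with kernel
$(y,z)\mapsto e^{-\xi(z)}\langle y,z\rangle^\gamma$. By \eqref{bounds} it is
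Hilbert--Schmidt and entire in $\gamma$. For real $\gamma$ its kernel is
strictly positive.

Jentzsch's theorem \cite[Theorem V.6.6]{Schaefer}, applied to this operator and
its adjoint, states that the spectral radius $\kappa$ is a positive,
algebraically simple eigenvalue with an almost everywhere positive
eigenfunction $h$, and that all other eigenvalues have smaller modulus.
Normalise $E[e^{-\xi(y)}h(y)]=\kappa$. An isolated simple eigenvalue of a
holomorphic family and its spectral projection are holomorphic
\cite[Section VII.1.3]{Kato}. So $\kappa$ and $h$ extend holomorphically near
each real $\gamma$. Define
\begin{equation}\label{phi}
\varphi(f)=\kappa^{-1}E\big[e^{-\xi(y)}h(y)\langle f,y\rangle^\gamma\big].
\end{equation}
For real $\gamma$, the weight $\kappa^{-1}e^{-\xi}h$ is a probability density.
Its $L^2$ norm is locally bounded in $\gamma$. So \eqref{bounds} gives
$\varphi\in\cH_\gamma$, $\varphi(\ee)=1$, (i) and (iii).

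We have $\varphi(y)=h(y)$ almost surely and $T_1(y)f=\langle f,y\rangle y$.
Thus \eqref{phi} says that $Q_1\varphi=\kappa\varphi$. If $\psi\in\cH_\gamma$
and $Q_1\psi=\kappa\psi$, then $\psi(y)$ is almost surely a fixed multiple of
$h(y)$, and so $\psi$ is a multiple of $\varphi$. By Lemma \ref{commute} this
applies to $\psi=Q_0\varphi$. Hence $Q_0\varphi=m_0\varphi$ for some $m_0>0$.

We next show that $\varphi$ spans this eigenspace of $Q_0$. Suppose that
$\chi\in\cH_\gamma$ is nonnegative, $Q_0\chi=m_0\chi$ and $\chi(\ee)>0$. For
$F=T_0(y)f$ the ratio $F/y$ is nondecreasing, so
\[
\|F/F(\delta)-\ee\|\le\alpha\int_0^\delta\frac{y(r)}{y(\delta)}\,dr .
\]
The right side does not depend on $f$, and it is arbitrarily small with
positive probability. Hence there is an event $A$ with $P(A)>0$ on which
$\chi(F/F(\delta))\ge\chi(\ee)/2$ for all $f$. It follows that
\[
m_0\chi(f)\ge\tfrac12\chi(\ee)\,E\big[\mathbf 1_A(y^*)^{-2|\gamma|}\big]
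\|f\|^\gamma,
\]
and so $\inf\chi/\varphi>0$.

Now let $\psi\in\cH_\gamma$ satisfy $Q_0\psi=m_0\psi$, and let $r_-$ and $r_+$
be the infimum and supremum of $\psi/\varphi$. By what we have just shown, both
$\psi-r_-\varphi$ and $r_+\varphi-\psi$ vanish at $\ee$. Thus $r_-=r_+$.

By Lemma \ref{commute} again, $Q_s\varphi$ lies in this eigenspace, so it is a
multiple of $\varphi$. Evaluation at $\ee$ gives \eqref{m}.
\end{proof}

\subsection{A first exact solution: real orders}

\begin{theorem}[The closed equation]\label{main}
Under the assumptions of Section 2, the limit \eqref{g} exists for every real
$\gamma$, does not depend on $X_0$, and is real analytic in $\gamma$. There are
constants $K_\gamma$, depending on $X_0$ and tending to $1$ as $\gamma\to0$,
such that
\begin{equation}\label{growth}
K_\gamma^{-1}e^{g(\gamma)t}\le E[X(t)^\gamma]\le K_\gamma e^{g(\gamma)t},
\qquad t\ge0.
\end{equation}
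Moreover, there are a regular family $(\pi_\gamma)$ and constants $c_\gamma>0$
for which \eqref{G} and \eqref{E} hold at every real $\gamma$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Growth of the moments.}
For $t_0\in[0,\delta]$, both $X(t_0)$ and $\|f_{t_0}\|$ lie between
$X_0(0)/y^*$ and $(2+\alpha\delta)(y^*)^2\|f_0\|$. By \eqref{step} and
\eqref{m},
\[
E\varphi(f_{t_0+n\delta})=m(0)^nE\varphi(f_{t_0}).
\]
The ratio $X(t+\delta)/\|f_t\|$ lies between $(y_t^*)^{-2}$ and $(y_t^*)^2$,
and $y_t$ is independent of $f_t$. Together with Lemma \ref{eigen}(i), this
gives \eqref{growth}, and bounds of the same form for $E\|f_t\|^\gamma$, with
\begin{equation}\label{gm}
e^{\delta g(\gamma)}=m(0)=E\varphi_\gamma(y).
\end{equation}
Every constant in this comparison tends to $1$ as $\gamma\to0$. Lemma
\ref{eigen}(iii) shows that $g$ is analytic.

\medskip\noindent\textbf{Step 2: The densities.}
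Let $\beta$ be a Brownian bridge on $[0,\delta]$. Given $\xi(y)=\eta$, the path
$y$ has the law of $y^{(\eta)}(r)=(\alpha/\eta)^{r/\delta}e^{\beta(r)}$. With
$\kappa=m(1)$, define
\[
\pi_\gamma(\eta)=\kappa^{-1}e^{-\eta}\ell(\eta)\,E\varphi_\gamma(y^{(\eta)}).
\]
By \eqref{m},
\begin{equation}\label{laplace}
m(s)=\kappa\int_0^\infty e^{-s\eta}e^\eta\pi_\gamma(\eta)\,d\eta .
\end{equation}
In particular $\pi_\gamma$ is a probability density. The family is regular by
Lemma \ref{eigen}(iii), because
$(y^{(\eta)})^*\le C(\eta+\eta^{-1})e^{\max|\beta|}$.

\medskip\noindent\textbf{Step 3: A product formula.}
Let $\gamma<0$ and $a>0$. For $w>0$, let $s<S$ be the roots of
$x^2-(1+a+w)x+a$. Thus
\[
sS=a,\qquad (S-1)(1-s)=w .
\]
As $w$ increases from $0$ to $\infty$, the root $s$ decreases from $\min(1,a)$
to $0$, and $|dw|=(S-s)|ds|/s$. We claim that
\begin{equation}\label{product}
\frac1{\Gamma(-\gamma)}\int_0^\infty m(S)\,m(s)\,w^{-\gamma-1}dw
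=\alpha^\gamma\kappa\,E\big[e^{-a\xi(y)}\big].
\end{equation}
All integrands below are nonnegative, so the order of integration is free.

By \eqref{m},
\[
m(S)m(s)=E\big[e^{-S\xi(y)}Q_s\varphi(y)\big]
=E\big[e^{-S\xi(y)-s\xi(z)}\varphi(T_s(z)y)\big].
\]
In the rest of this step, $I$, $R$ and $\tI$ denote the values at $\delta$. Use
\eqref{transform} with
\[
q=\frac{1-s}{1/\xi(y)+sI},\qquad\text{and put}\quad v=q(S-1).
\]
Definition \eqref{T} gives $T_s(z)y=\alpha(1-s)q^{-1}\tz$. By homogeneity,
\begin{equation}\label{p1}
w^{-\gamma}\varphi(T_s(z)y)=\alpha^\gamma v^{-\gamma}\varphi(\tz).
\end{equation}
By \eqref{relations}, the relation between $s$ and $q$ has the two forms
\begin{equation}\label{sq}
s=\frac{1-q/\xi(y)}{1+qI}=1-q\Big(\tI+\frac1{\xi(\ty)}\Big).
\end{equation}

At fixed $(y,z)$, the first form gives $|ds/dq|=(1-s)/(qR)$. Therefore
\begin{equation}\label{p2}
\frac{|dw|}{w}=\frac1R\,\frac{S-s}{s(S-1)}\,\frac{|dq|}q .
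\end{equation}
We make this substitution in \eqref{product} and apply Lemma \ref{girsanov} for
each $q$. The factor $R$ in \eqref{density} cancels the factor $1/R$ in
\eqref{p2}. From \eqref{sq} and \eqref{relations},
\[
\xi(y)=q+s\xi(\ty),\qquad q\,\xi(\tz)/\xi(y)=\xi(\tz)-s\xi(z).
\]
So the exponents add up to
\begin{equation}\label{p3}
-S\xi(y)-s\xi(z)+q-q\,\frac{\xi(\tz)}{\xi(y)}=-v-a\xi(\ty)-\xi(\tz).
\end{equation}

Now fix $(\ty,\tz)$ and use the second form in \eqref{sq}. The range of $q$ is
given by $0<s<\min(1,a)$, and on it the condition $q\tI<1$ holds automatically.
On this range $v=q(a/s-1)$ increases from $0$ to $\infty$, with
\[
\frac{dv}v=\Big(1+\frac{S}{S-1}\,\frac{1-s}{s}\Big)\frac{dq}q
=\frac{S-s}{s(S-1)}\,\frac{dq}q .
\]
Combining this with \eqref{p1}, \eqref{p2} and \eqref{p3}, we see that the
integral in \eqref{product} equals
\[
\alpha^\gamma\int_0^\infty v^{-\gamma-1}e^{-v}dv\;
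E\big[e^{-a\xi(y)}\big]\,E\big[e^{-\xi(z)}\varphi(z)\big].
\]
This proves \eqref{product}.

\medskip\noindent\textbf{Step 4: Inversion of the Laplace transform.}
Keep $\gamma<0$ and put $A=a+w$. For $x>x'>0$ we have
\begin{multline}\label{kernel}
e^{-Sx-sx'}+e^{-sx-Sx'}=e^{-Ax-x'}+e^{-Ax'-x}\\
+(x-x')\int_{x'}^xe^{-A\eta+\eta-x-x'}
\sum_{j\ge1}\frac{w^j[(x-\eta)(\eta-x')]^{j-1}}{j!\,(j-1)!}\,d\eta .
\end{multline}
Indeed, $S+s=A+1$, so with $\Delta=x-x'$ this is equivalent to
\[
\frac{e^{-S\Delta}+e^{-s\Delta}-e^{-A\Delta}-e^{-\Delta}}{\Delta}
=\sum_{j\ge1}\frac{w^j}{j!\,(j-1)!}
\int_0^\Delta e^{-Ar-(\Delta-r)}[r(\Delta-r)]^{j-1}dr .
\]
The Laplace transforms of the two sides in $\Delta$, at $\theta>0$, are
\[
\log\frac{(\theta+A)(\theta+1)}{(\theta+S)(\theta+s)}
\qquad\text{and}\qquad
\sum_{j\ge1}\frac1j\Big(\frac{w}{(\theta+A)(\theta+1)}\Big)^j .
\]
They agree because $(\theta+S)(\theta+s)=(\theta+A)(\theta+1)-w$.

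Integrate \eqref{kernel} against $e^{x+x'}\pi_\gamma(x)\pi_\gamma(x')$ over
$x>x'$. By \eqref{laplace} the left side becomes $\kappa^{-2}m(S)m(s)$, and the
first two terms on the right become
$\int e^{-A\eta}e^\eta\pi_\gamma(\eta)d\eta$. Next integrate against
$w^{-\gamma-1}dw/\Gamma(-\gamma)$, using
\[
\int_0^\infty\frac{e^{-w\eta}w^{j-\gamma-1}}{\Gamma(-\gamma)}dw
=(-\gamma)_j\,\eta^{\gamma-j},\qquad
\sum_{j\ge1}\frac{(-\gamma)_jv^{j-1}}{j!\,(j-1)!}
=-\gamma\,{}_1F_1(1-\gamma;2;v).
\]
All terms are nonnegative. Thus \eqref{product} becomes
\[
\kappa^2\int_0^\infty e^{-a\eta}\,\eta^\gamma e^\eta
\big[\pi_\gamma-\gamma\cN_\gamma(\pi_\gamma,\pi_\gamma)\big](\eta)\,d\eta
=\alpha^\gamma\kappa\int_0^\infty e^{-a\eta}\ell(\eta)\,d\eta .
\]
This holds for every $a>0$, and the integrands are continuous. So \eqref{E}
holds for all $\gamma<0$ and $\eta>0$, with $c_\gamma=1/\kappa$.

\medskip\noindent\textbf{Step 5: Conclusion.}
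Let $a\downarrow0$ in \eqref{product}. For fixed $w$ we have $s\to0$ and
$S\to1+w$. Since $S\ge1+w$ and $m$ is decreasing, $m(S)m(s)\le m(1+w)m(0)$.
Dominated convergence and \eqref{laplace} give
\[
m(0)\int_0^\infty\eta^\gamma\pi_\gamma(\eta)\,d\eta=\alpha^\gamma .
\]
By \eqref{gm}, this is \eqref{G} for $\gamma<0$. Both sides of \eqref{G}, and
both sides of \eqref{E} for fixed $\eta$, are real analytic on $\R$. Hence the
two identities hold for every real $\gamma$.
\end{proof}

By \eqref{growth}, $E[X(t)^\gamma]\to0$ if and only if
$\int\eta^\gamma\pi_\gamma(\eta)d\eta>\alpha^\gamma$.

\subsection{A second exact solution: integer orders}

At positive integers there is also a description by finitely many equations.

\begin{theorem}[Bethe equations]\label{bethe}
Under the assumptions of Section 2, let $n\ge1$ be an integer. The system
\begin{equation}\label{BE}
(\lambda_j-\mu)e^{\delta\lambda_j}
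=\alpha\prod_{i\ne j}\frac{\lambda_j-\lambda_i+1}{\lambda_j-\lambda_i-1},
\qquad j=1,\dots,n,
\end{equation}
has exactly one real solution with $\lambda_1>\mu$ and
$\lambda_{j+1}-\lambda_j>1$ for all $j<n$. For this solution,
$g(n)=\lambda_1+\dots+\lambda_n$.
\end{theorem}

\begin{proof}
Let $V$ and $W$ be primitives of $\log((\lambda-\mu)e^{\delta\lambda}/\alpha)$
on $(\mu,\infty)$ and of $\log((x-1)/(x+1))$ on $(1,\infty)$. In the stated
convex region, the solutions of \eqref{BE} are the critical points of
\[
\sum_jV(\lambda_j)+\sum_{i<j}W(\lambda_j-\lambda_i).
\]
This function is strictly convex, is continuous up to the boundary, and tends
to $+\infty$ at infinity. At a boundary point, its derivative towards any
interior point is $-\infty$. So it has exactly one critical point.

Put $\Lambda=\sum_j\lambda_j$. For $0\le r_1\le\dots\le r_n\le\delta$, define
\[
\Psi(r)=\sum_{\tau\in S_n}\prod_{i<j}
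\Big(1-\frac1{\lambda_{\tau(i)}-\lambda_{\tau(j)}}\Big)
\exp\Big(-\sum_i\lambda_{\tau(i)}r_i\Big).
\]
Extend $\Psi$ symmetrically to a Lipschitz function on $[0,\delta]^n$. It is
strictly positive, because all gaps exceed $1$. With derivatives taken in the
ordered region,
\begin{equation}\label{Psi}
\begin{gathered}
-\sum_i\partial_i\Psi=\Lambda\Psi,\qquad
(\partial_{i+1}-\partial_i)\Psi=-\Psi\quad\text{when }r_i=r_{i+1},\\
(\partial_1+\mu)\Psi(0,r_2,\dots,r_n)+\alpha\Psi(r_2,\dots,r_n,\delta)=0 .
\end{gathered}
\end{equation}
The second identity follows by pairing the permutations that differ by the
exchange of $\tau(i)$ and $\tau(i+1)$. The third follows from \eqref{BE} by
pairing $\tau$ with its cyclic shift.

Write $0^k$ for $k$ zeros, and set
\[
\Theta(t)=\sum_{k=0}^n\binom nkX(t)^k\alpha^{n-k}
\int_{(0,\delta)^{n-k}}\Psi(0^k,r)\prod_iX(t-\delta+r_i)\,dr .
\]
We apply It\^o's formula. Differentiating the integrals in $t$ produces
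boundary terms at $r_i=0$ and at $r_i=\delta$. Since
$\binom nk(n-k)=\binom n{k+1}(k+1)$, those at $r_i=0$ cancel the terms that
come from $\alpha X(t-\delta)$ in $dX(t)$. The drift of $\Theta$ is therefore
given by the same sum, with $\Psi(0^k,r)$ replaced by
\[
\Big(-\sum_{i>k}\partial_i+k\mu+\frac{k(k-1)}2\Big)\Psi(0^k,r)
+k\alpha\Psi(0^{k-1},r,\delta).
\]
At $(0^k,r)$, the second identity in \eqref{Psi} gives
$\sum_{i\le k}\partial_i\Psi=k\partial_1\Psi-\frac{k(k-1)}2\Psi$. By the other
two identities, the last display equals $\Lambda\Psi(0^k,r)$.

All moments of $X$ are locally bounded in time, so $e^{-\Lambda t}\Theta(t)$ is
a martingale. Finally $\Theta(t)/\|f_t\|^n$ lies between $\min\Psi$ and
$\max\Psi$. Hence $g(n)=\Lambda$.
\end{proof}

\begin{example}[The two solutions at $\gamma=1$]
\upshape
We check that \eqref{E} reproduces the characteristic equation. Let $\zeta$ be
the mean of $\pi_1$, and put $U(\eta)=\int_0^\eta(\zeta-x)\pi_1(x)dx$. Since
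${}_1F_1(0;2;\cdot)=1$, equation \eqref{E} reads
$\eta\pi_1=c_1\alpha e^{-\eta}\ell+U$. Thus
\[
(\eta^{-\zeta}e^\eta U)'=c_1\alpha(\zeta-\eta)\eta^{-\zeta-1}\ell(\eta).
\]
By \eqref{tail}, $\eta^{-\zeta}e^\eta U$ vanishes at $0$ and at $\infty$. So
$\zeta E[\xi^{-\zeta-1}]=E[\xi^{-\zeta}]$, which means that
$\zeta e^{\delta(\mu+\zeta)}=\alpha$. Now \eqref{G} gives $g(1)=\mu+\zeta$, in
agreement with \eqref{BE}.

Some selection rule for \eqref{E} is needed: at $\gamma=1$, every gamma density
with unit scale solves it with $c_1=0$.
\end{example}

\section{A necessary and sufficient condition for a finite value}

We return to the control problem. The threshold below is the same for every
subfiltration $\mathcal E_t$.

\begin{theorem}[The critical discount rate]
Under the assumptions of Section 2, let $0<\gamma<1$. Then $\Phi(X_0)<\infty$
if and only if $\rho>g(\gamma)$. Moreover, there is a constant $C$, independent
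of $\rho$ and of $(\mathcal E_t)$, such that for
$\varepsilon=\rho-g(\gamma)\in(0,1]$,
\[
C^{-1}\varepsilon^{\gamma-1}\le J(u\equiv\varepsilon)\le\Phi(X_0)
\le C\varepsilon^{\gamma-1}.
\]
\end{theorem}

\begin{proof}
Write $g=g(\gamma)$. For a constant control $u>0$, the method of steps gives
$X^u(t)\ge e^{-ut}X(t)$ for $t\ge0$. By \eqref{growth},
\[
J(u)\ge\frac{u^\gamma}{\gamma K_\gamma}
\int_0^\infty e^{-(\rho-g+\gamma u)t}dt .
\]
If $\rho\le g$, letting $u\downarrow0$ shows that $\Phi(X_0)=\infty$. If
$\rho>g$, the choice $u=\varepsilon$ gives the lower bound.

It remains to prove the upper bound, since finiteness for $\rho>g+1$ then
follows by monotonicity. Let $u\in\mathcal A_{\mathcal E}$. Denote by $f^n$ the
segment of $X^u$ at time $n\delta$, and put
\[
F^n=T_0(y_{n\delta})f^n,\qquad
Z_n=y_{n\delta}(\delta)\int_0^\delta
\frac{(uX^u)(n\delta+r)}{y_{n\delta}(r)}\,dr .
\]
Variation of constants gives $f^{n+1}\le F^n$ and
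$f^{n+1}(\delta)=F^n(\delta)-Z_n$. Hence
$\langle f^{n+1},\cdot\rangle\le\langle F^n,\cdot\rangle-Z_n$. From
\eqref{phi}, \eqref{bounds} and the concavity of $x^\gamma$ we obtain
\[
\varphi(F^n)-\varphi(f^{n+1})\ge C^{-1}Z_n\|F^n\|^{\gamma-1}.
\]
Also $E\varphi(F^n)=e^{\delta g}E\varphi(f^n)$. Multiplying by
$e^{-(n+1)\delta g}$ and summing, we get
\begin{equation}\label{budget}
E\|f^n\|^\gamma\le Ce^{n\delta g},\qquad
\sum_{n\ge0}e^{-n\delta g}E\big[Z_n\|F^n\|^{\gamma-1}\big]\le C .
\end{equation}
By Jensen's inequality,
$\int_{n\delta}^{(n+1)\delta}(uX^u)^\gamma dt
\le\delta^{1-\gamma}(y_{n\delta}^*)^{2\gamma}Z_n^\gamma$. H\"older's
inequality then gives
\begin{multline*}
J(u)\le C\Big(\sum_ne^{-n\delta g}E\big[Z_n\|F^n\|^{\gamma-1}\big]\Big)^\gamma\\
\times\Big(\sum_ne^{-n\delta(\rho-\gamma g)/(1-\gamma)}
E\big[(y_{n\delta}^*)^{2\gamma/(1-\gamma)}\|F^n\|^\gamma\big]\Big)^{1-\gamma}.
\end{multline*}
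By \eqref{bounds}, \eqref{budget} and the independence of $y_{n\delta}$ and
$f^n$, the last expectation is at most $Ce^{n\delta g}$. Therefore
\[
J(u)\le C\Big(\sum_ne^{-n\delta\varepsilon/(1-\gamma)}\Big)^{1-\gamma}
\le C\varepsilon^{\gamma-1},
\]
with constants that do not depend on $u$ or on $\varepsilon\in(0,1]$.
\end{proof}

\section{Existence and uniqueness for the closed equation}

We now show that \eqref{E} determines $g$, with no further reference to the
delay equation. Write $\cN_\gamma=\sum_{i\ge0}\gamma^i\cN^{(i)}$, where
$\cN^{(i)}$ is obtained by replacing ${}_1F_1(1-\gamma;2;v)$ by its $i$th
Taylor coefficient at $\gamma=0$. For $j\ge0$, define recursively
\begin{equation}\label{rec}
p_j=e^{-\eta}\ell\,\sum_{i=0}^j b_{j-i}\frac{D^i}{i!}
+\sum_{i+k+l=j-1}\cN^{(i)}(p_k,p_l).
\end{equation}
At each stage $b_j$ is the only new constant. It is fixed by $\int p_0=1$, and
by $\int p_j=0$ for $j\ge1$. Put
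\[
M_j=\sum_{i=0}^j\frac{(-1)^i}{i!}\int_0^\infty D(\eta)^i\,p_{j-i}(\eta)\,d\eta .
\]

\begin{theorem}[Existence, uniqueness and an explicit formula]\label{unique}
Under the assumptions of Section 2, there is exactly one regular family
$(\pi_\gamma)$ that solves \eqref{E} for some constants $c_\gamma$. The
integrals defining $p_j$ and $M_j$ converge absolutely, and
$\sum_jM_j\gamma^j$ has a positive radius of convergence. For every real
$\gamma$,
\begin{equation}\label{ML}
g(\gamma)=-\frac1\delta\log\Big(\lim_{\epsilon\downarrow0}
\sum_{j\ge0}\frac{M_j\,\gamma^j}{\Gamma(1+\epsilon j)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: Existence and uniqueness.}
Existence is part of Theorem \ref{main}. Let $(\pi_\gamma)$ be any regular
solution. Evaluating \eqref{E} at $\eta=\alpha$ shows that $c_\gamma$ extends
holomorphically near $0$. So \eqref{E} and $\int\pi_\gamma=1$ hold on a complex
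disc about $0$.

By Cauchy's estimates, each Taylor coefficient of $\pi_\gamma$ satisfies a
bound of the form \eqref{tail}. Likewise, each Taylor coefficient of
${}_1F_1(1-\gamma;2;v)$ is bounded by $C(1+v)^Ne^v$. We may therefore compare
coefficients under the integral signs, and all the integrals converge
absolutely. Because of the factor $\gamma$ in front of $\cN_\gamma$, the result
is exactly \eqref{rec}, with its normalisation.

Thus $\pi_\gamma(\eta)=\sum_jp_j(\eta)\gamma^j$ near $0$. Any two regular
solutions agree near $0$, and by analyticity they agree on $\R$.

\medskip\noindent\textbf{Step 2: The formula.}
By \eqref{G}, $e^{-\delta g(\gamma)}=\int e^{-\gamma D}\pi_\gamma$. This
function is analytic along the whole real axis, and by Step 1 its Taylor
coefficients at $0$ are the $M_j$.

Mittag-Leffler's summation theorem \cite[Sections 4.11 and 8.10]{Hardy} states
the following. If a power series $\sum a_jz^j$ with positive radius of
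convergence continues analytically along the segment $[0,z_0]$, then
$\sum a_jz_0^j/\Gamma(1+\epsilon j)$ tends to the value of the continuation at
$z_0$ as $\epsilon\downarrow0$. This gives \eqref{ML}.
\end{proof}

\begin{corollary}
Under the assumptions of Section 2, $t^{-1}\log X(t)$ satisfies the large
deviation principle with speed $t$ and rate function
$x\mapsto\sup_\gamma(\gamma x-g(\gamma))$. Moreover,
$t^{-1/2}(\log X(t)-g'(0)t)$ converges in law to a centred Gaussian variable
with variance $g''(0)$. With $p_0=e^{-\eta}\ell/\int e^{-\eta}\ell$ and
$\bar D=\int Dp_0$, we have
\[
g'(0)=\frac{\bar D}\delta,\qquad
g''(0)=\frac1\delta\int_0^\infty
\Big((D-\bar D)^2p_0+2(D-\bar D)\,\cN_0(p_0,p_0)\Big)d\eta ,
\]
where the kernel of $\cN_0$ is given by ${}_1F_1(1;2;v)=(e^v-1)/v$.
\end{corollary}

\begin{proof}
The limit $g$ is finite and differentiable on $\R$, so the first statement is
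the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}.

For the second, take $\gamma=\theta/\sqrt t$ in \eqref{growth}. Since
$K_\gamma\to1$, the moment generating function of
$t^{-1/2}(\log X(t)-g'(0)t)$ converges to $e^{g''(0)\theta^2/2}$ for every real
$\theta$.

Finally, expanding \eqref{G} and using $\int p_1=0$ gives
\[
\delta g(\gamma)=\gamma\bar D
+\gamma^2\Big(\int(D-\bar D)p_1-\frac12\int(D-\bar D)^2p_0\Big)+O(\gamma^3).
\]
By \eqref{rec}, $p_1=(D+b_1/b_0)p_0+\cN_0(p_0,p_0)$. The two formulas follow.
\end{proof}

\end{document}
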